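# Solution Horizons by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schochetman and Smith studied discounted infinite horizon problems with a compact space of feasible strategies, where cumulative costs and revenues are continuous in the strategy and grow at an exponential rate below the interest rate. They proved that an algorithm has solution horizons of order $k$ exactly when its accumulation points agree in their first $k$ decisions. We give a short, self-contained proof in the same generality. Its analytic part is one integration by parts and one application of dominated convergence. We also recover their stopping criterion, and extend the characterization to lower semicontinuous net costs with the growth bound imposed on revenues alone.

**KEY WORDS**

Infinite horizon optimization, solution horizon, discounting, stopping criterion.

**CONTENTS**

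1. Introduction
2. Feasible Strategies
3. Discounted Costs
4. Algorithms and Optimal Solutions
5. Existence of Solution Horizons
6. A Stopping Criterion
7. Application to Programs with Discontinuous Costs

## 1. Introduction

A planner must choose an infinite sequence of decisions so as to minimize discounted net cost, but can solve only finite horizon versions of the problem. A *solution horizon* is a horizon from which onward the first few computed decisions stay close to those of one infinite horizon optimum. The question is when such horizons exist.

Bean and Smith [1] gave sufficient conditions for finite decision sets, and Bès and Sethi [3] treated a stochastic version. Hopp, Bean and Smith [5] singled out the accumulation points of finite horizon optima. In [7], Schochetman and Smith used these points to obtain a necessary and sufficient condition for compact metric decision sets in continuous time. This is their main theorem [7, Theorem 6.4], supplemented by their Theorems 6.1 and 6.6. Our purpose is to simplify its proof.

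The substance of the theorem is that a limit of finite horizon optima is infinite horizon optimal. This requires passing to the limit in the strategy and the horizon together. The usual route has four steps:

1. Prove that each finite horizon objective is continuous.
2. Bound the tails uniformly over all strategies.
3. Deduce that the infinite horizon objective is continuous.
4. Combine these facts to obtain the joint limit.

These are Theorems 4.3, 3.2, 4.4 and 4.5 of [7], the first of which uses theorems of Helly and Dini. Berge's maximum theorem [2] does not remove this work, since the joint limit is one of its hypotheses.

We replace all four steps by Lemma 3.1. It writes every objective as an integral against one fixed density, with the horizon inside the integrand. At each fixed time, the integrand is eventually independent of the horizon, so the joint limit is immediate. The complete proof consists of Lemmas 2.1, 3.1 and 4.1 and the three implications in Theorem 5.1. Uniform convergence is never used, and Section 7 applies the same argument to problems where it fails.

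The ingredients are classical. The integral formula is the familiar reading of discounting as an exponentially distributed lifetime (compare Yaari [9]), and integration by parts already appears in the tail estimate of [7]. Lemma 4.1 is the standard argument for convergence of minimizers [1], [6, Chapter 7]. The compactness step in Theorem 5.1 is that of [7, Lemma 6.3]. Our contribution is the shorter route through these ideas. Our comparison is with [7] and the standard route above; we have consulted the journal version [8] only in abstract.

We assume throughout Sections 2–6 that decision sets are compact, infeasibility is finitely detectable, costs and revenues are monotone and exponentially bounded, discounting outweighs their growth, and they are continuous in the strategy. These are Assumptions A, C, D, E and G of [7], whose lettering we keep. Assumptions B and F of [7], which concern decision epochs, are not needed.

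Sections 2–4 set out the model and prove one lemma each. Section 5 proves the main theorem. Sections 6 and 7 are supplements on which it does not depend.

## 2. Feasible Strategies

The $j$th decision lies in a metric space $(Y_j,\rho_j)$. A *strategy* is a point of $Y=\prod_{j\ge1}Y_j$, in which convergence is coordinatewise. The *feasible* strategies form a non-empty set $X\subseteq Y$. For $x,y\in Y$ and $P\subseteq Y$, write

$$d_k(x,y)=\max_{j\le k}\rho_j(x_j,y_j),\qquad {}_kP=\{(x_1,\dots,x_k):x\in P\}.$$

**Assumption A.** Every $Y_j$ is compact.

**Assumption C.** For each $y\in Y\setminus X$ there are $k$ and $\delta>0$ such that $d_k(x,y)\ge\delta$ for all $x\in X$.

**Lemma 2.1.** *Every sequence in $X$ has a subsequence converging to a point of $X$.*

*Proof.* By Assumption A and diagonal extraction, some subsequence converges coordinatewise to a point $y\in Y$. Its $d_k$-distance to $y$ tends to $0$ for every $k$, so $y\in X$ by Assumption C. ∎

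## 3. Discounted Costs

By time $t\ge0$, a strategy $x\in X$ has accumulated cost $K(x,t)$, revenue $R(x,t)$ and net cost $C(x,t)=K(x,t)-R(x,t)$.

**Assumption D.** $K$ and $R$ are non-decreasing in $t$, and there are $B>0$ and $\gamma\ge0$ such that $K(x,t)$ and $R(x,t)$ lie in $[0,Be^{\gamma t}]$ for all $x$ and $t$.

**Assumption E.** Discounting is continuous, at a fixed rate $r>\gamma$.

**Assumption G.** For each $t$, the functions $K(\cdot,t)$ and $R(\cdot,t)$ are continuous on $X$.

*Remark.* These forms of D and G are equivalent to those in [7]. There the bound is required only for $t\ge T_0$; by monotonicity it then holds for all $t$ with the constant $Be^{\gamma T_0}$. Also, G there asks that whenever $x^n\to x$, we have $K(x^n,\cdot)\to K(x,\cdot)$ pointwise along some subsequence, and likewise for $R$. Continuity clearly implies this. Conversely, a discontinuity would give $x^n\to x$ with $|K(x^n,t)-K(x,t)|\ge\varepsilon>0$ for all $n$, and no subsequence would qualify.

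The $T$-horizon and infinite horizon objectives are

$$\tilde C(x,T)=\int_0^Te^{-rt}\,dC(x,t),\qquad \tilde C(x)=\lim_{T\to\infty}\tilde C(x,T),$$

where the integral is a Riemann–Stieltjes integral. Subtracting $K(x,0)$ from $K$ and $R(x,0)$ from $R$ preserves the objectives and the assumptions. We therefore take $K(x,0)=R(x,0)=0$. Write $t\wedge T=\min(t,T)$.

**Lemma 3.1.** *The limit $\tilde C(x)$ exists and is finite. If $x^n\to x$ in $X$ and $T_n\to\infty$, then $\tilde C(x^n,T_n)\to\tilde C(x)$.*

*Proof.* Since $C(x,\cdot)$ has bounded variation on $[0,T]$, integration by parts gives

$$\tilde C(x,T)=\int_0^T C(x,t)\,re^{-rt}\,dt+C(x,T)e^{-rT}=\int_0^\infty C(x,t\wedge T)\,re^{-rt}\,dt.\tag{1}$$

By D and E, the last integrand is bounded in absolute value by the integrable function $rBe^{(\gamma-r)t}$. For fixed $t$ we have $t\wedge T_n=t$ for large $n$, so $C(x^n,t\wedge T_n)\to C(x,t)$ by G. Dominated convergence yields

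$$\tilde C(x^n,T_n)\to\int_0^\infty C(x,t)\,re^{-rt}\,dt.$$

The case $x^n=x$ shows that $\tilde C(x)$ exists and equals this integral. ∎

## 4. Algorithms and Optimal Solutions

Let $X^*(T)$ and $X^*$ be the sets of minimizers over $X$ of $\tilde C(\cdot,T)$ and $\tilde C(\cdot)$. An *algorithm* $A$ assigns to each $T>0$ a non-empty set $A(T)\subseteq X^*(T)$. (In [7] these sets are also required to be closed, which we do not need.) Its set of *accumulation points* $X_A^*$ consists of the limits of all convergent sequences $x^n\in A(T_n)$ with $T_n\to\infty$.

**Lemma 4.1.** *For every algorithm $A$, we have $\emptyset\ne X_A^*\subseteq X^*$.*

*Proof.* Lemma 2.1, applied to any sequence $x^n\in A(n)$, shows that $X_A^*\ne\emptyset$. Now let $x^n\in A(T_n)$, with $T_n\to\infty$ and $x^n\to x$. For every $y\in X$,

$$\tilde C(x^n,T_n)\le\tilde C(y,T_n).$$

Applying Lemma 3.1 to both sides gives $\tilde C(x)\le\tilde C(y)$. ∎

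*Remark.* Although the main proof does not use them, the existence and value convergence theorems [7, Theorems 4.6 and 4.9] follow at once. By (1) and dominated convergence, $\tilde C(\cdot,T)$ is continuous, so it attains its minimum $V^*(T)$ by Lemma 2.1. Thus $A(T)=X^*(T)$ is an algorithm, called the *maximal* one, and $X^*\ne\emptyset$ by Lemma 4.1. Every sequence $T_n\to\infty$ has a subsequence along which chosen minimizers converge to a point of $X^*$. Lemma 3.1 then gives $V^*(T)\to\min_{x\in X}\tilde C(x)$.

## 5. Existence of Solution Horizons

A time $T>0$ is a *$\delta$-solution horizon of order $k$ for $A$* if there is $x^*\in X^*$ such that

$$d_k(x,x^*)<\delta\quad\text{for all } S\ge T\text{ and all }x\in A(S).\tag{2}$$

We say that *solution horizons of order $k$ exist for $A$* if there is such a time for every $\delta>0$. The optimum $x^*$ is allowed to depend on $\delta$.

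**Theorem 5.1** (Schochetman and Smith). *Suppose A, C, D, E and G hold. For any algorithm $A$ and positive integer $k$, the following are equivalent:*

*(i) Solution horizons of order $k$ exist for $A$.*

*(ii) ${}_k(X_A^*)$ is a singleton.*

*(iii) For every $x^*\in X_A^*$ and every $\delta>0$, some $T>0$ satisfies (2).*

*Proof.* (i) ⇒ (ii). Given $\delta>0$, take $x^*$ and $T$ as in (2). Passing to the limit in (2) gives $d_k(y,x^*)\le\delta$ for every $y\in X_A^*$. Hence $d_k(y,z)\le2\delta$ for all $y,z\in X_A^*$. Since $\delta$ is arbitrary and $X_A^*\ne\emptyset$, (ii) follows.

(ii) ⇒ (iii). If (iii) fails for $x^*$ and $\delta$, there are $T_n\to\infty$ and $x^n\in A(T_n)$ with $d_k(x^n,x^*)\ge\delta$. By Lemma 2.1, a subsequence converges to some $y$. Then $y\in X_A^*$ and $d_k(y,x^*)\ge\delta$, contrary to (ii).

(iii) ⇒ (i). By Lemma 4.1, there is a point $x^*\in X_A^*$, and it lies in $X^*$. ∎

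This proves Theorems 6.1 and 6.4 of [7]. The accompanying statements there are immediate.

**Corollary 5.2.** *Under the same assumptions:*

*(a) Solution horizons of all orders exist for $A$ if and only if $X_A^*$ is a singleton.*

*(b) Solution horizons of order $k$ exist for every algorithm $A'$ satisfying $A'(T)\subseteq A(T)$ for all $T$ if and only if ${}_k(X_A^*)$ is a singleton. When $A$ is maximal, this covers all algorithms.*

*(c) If $Y_1,\dots,Y_k$ are finite, then solution horizons of order $k$ exist for $A$ if and only if, for some $x^*\in X_A^*$, we have ${}_kA(S)=\{(x_1^*,\dots,x_k^*)\}$ for all large $S$.*

*Proof.* For (a), a set $P$ is a singleton exactly when every ${}_kP$ is. For (b), condition (2) passes from $A$ to $A'$, and $A$ is itself one of the $A'$. For (c), use (iii) with $\delta$ below every positive distance in $Y_1,\dots,Y_k$; the converse follows from $X_A^*\subseteq X^*$. ∎

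## 6. A Stopping Criterion

We next detect a solution horizon from finite horizon data. The comparison used in part (i) below comes from [3] and [7]. Fix $k$ and $\delta>0$. For $y\in X$, put

$$g(y,T)=\inf\{\tilde C(x,T)-V^*(T):x\in X,\ d_k(x,y)\ge\delta/2\},\qquad a(T)=\frac{rB}{r-\gamma}e^{(\gamma-r)T},$$

with $\inf\emptyset=\infty$.

**Theorem 6.1.** *Suppose A, C, D, E and G hold.*

*(i) If $T>0$ and $g(y,T)>2a(T)$ for some $y\in X$, then $T$ is a $\delta$-solution horizon of order $k$ for every algorithm.*

*(ii) If ${}_k(X^*)$ is a singleton, there is $\eta>0$ such that $g(y,T)\ge\eta$ for all large $T$ and all $y\in X^*(T)$.*

*Proof.* (i) Let $T\le S\le\infty$, and write $\tilde C(x,\infty)=\tilde C(x)$, so that (1) holds for the infinite horizon too. The difference $C(x,t\wedge S)-C(x,t\wedge T)$ vanishes for $t\le T$. For $t>T$ it is an increment of $K$ minus an increment of $R$, each lying in $[0,Be^{\gamma t}]$. Thus (1) gives

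$$|\tilde C(x,S)-\tilde C(x,T)|\le a(T),\qquad x\in X.$$

If $x$ minimizes $\tilde C(\cdot,S)$ and $z\in X^*(T)$, then

$$\tilde C(x,T)\le\tilde C(x,S)+a(T)\le\tilde C(z,S)+a(T)\le V^*(T)+2a(T).$$

Hence $d_k(x,y)<\delta/2$. This applies both to finite $S\ge T$ and to $S=\infty$, so the triangle inequality gives (2) for any $x^*\in X^*$.

(ii) Otherwise there are $T_n\to\infty$, $y^n\in X^*(T_n)$ and $x^n\in X$ with

$$d_k(x^n,y^n)\ge\delta/2,\qquad\tilde C(x^n,T_n)<\tilde C(y^n,T_n)+1/n.$$

Pass to a subsequence on which $x^n\to x$ and $y^n\to y$. Lemma 4.1 gives $y\in X^*$, and Lemma 3.1 gives $\tilde C(x)\le\tilde C(y)$, so $x\in X^*$ as well. But $d_k(x,y)\ge\delta/2$, a contradiction. ∎

*Remark.* The resulting procedure is to choose $y\in A(T)$ for $T=1,2,\dots$ and stop when $g(y,T)>2a(T)$. Since $a(T)\to0$, it terminates whenever ${}_k(X^*)$ is a singleton. The test in [7] makes the stronger demands that ${}_kA(T)$ be a singleton and $g(y,T)\ge2a(T-1)$. Theorem 6.1 therefore contains Theorems 7.2 and 7.5 of [7].

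## 7. Application to Programs with Discontinuous Costs

Replacing dominated convergence by Fatou's lemma weakens the hypotheses of Theorem 5.1. This use of semicontinuity is standard in variational analysis [6]. For related results on Markov decision processes, see Feinberg and Lewis [4].

**Proposition 7.1.** *Suppose A and C hold, and that $K$ and $R$ are real-valued, non-decreasing in $t$ and zero at $t=0$. Suppose also that $R(x,t)\le Be^{\gamma t}$ with $0\le\gamma<r$, and that $C(\cdot,t)$ is lower semicontinuous for each $t$. Then $\tilde C(x)$ exists in $(-\infty,\infty]$, every $X^*(T)$ is non-empty, and the conclusions of Lemma 4.1 and Theorem 5.1 hold.*

*Proof.* Formula (1) holds for each of $K$, $R$ and $C$. Apply monotone convergence to $K$ and $R$ separately. The limit for $R$ is finite, so $\tilde C(x)$ exists and equals $\int_0^\infty C(x,t)\,re^{-rt}\,dt$.

The last integrand in (1) is bounded below by the integrable function $-rBe^{(\gamma-r)t}$. By Fatou's lemma, $\tilde C(\cdot,T)$ is lower semicontinuous, so it attains its minimum. If $x^n\in A(T_n)$, $T_n\to\infty$ and $x^n\to x$, Fatou's lemma also gives the first inequality in

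$$\tilde C(x)\le\liminf_n\tilde C(x^n,T_n)\le\lim_n\tilde C(y,T_n)=\tilde C(y),\qquad y\in X.$$

Thus Lemma 4.1 remains true. The proof of Theorem 5.1 used only that lemma and Lemma 2.1. ∎

Now let $X$ be a non-empty closed subset of a product of compact sets $Y_j\subseteq\mathbb R^{n_j}$, let $\alpha=e^{-r}$, and consider the program

$$\min_{x\in X}\ \sum_{j=1}^\infty\alpha^jc_j(x_j).$$

Suppose each $c_j$ is real-valued and lower semicontinuous, and that the negative parts satisfy $\sum_{j\le n}c_j^-(x_j)\le Be^{\gamma n}$ for all $n$ and $x\in X$, with $0\le\gamma<r$. Put

$$K(x,t)=\sum_{j\le t}c_j^+(x_j),\qquad R(x,t)=\sum_{j\le t}c_j^-(x_j).$$

Then $\tilde C(x,T)=\sum_{j\le T}\alpha^jc_j(x_j)$ and Proposition 7.1 applies. Solution horizons of order $k$ therefore exist for $A$ exactly when ${}_k(X_A^*)$ is a singleton. This includes fixed charge costs $c_j(u)=f_j\mathbf 1_{\{u>0\}}+p_ju$ on $Y_j=[0,M_j]$, with arbitrary $f_j,p_j\ge0$.

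**Example 7.2.** Let $Y_j=\{0,1\}$, let $X$ consist of the sequences with at most one entry equal to $1$, and let $c_j(u)=\alpha^{-j}u$. Proposition 7.1 applies. Yet $\tilde C(x)-\tilde C(x,T)=1$ whenever $x$ has a $1$ after time $T$. The argument thus covers problems whose finite horizon objectives do not converge uniformly.
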